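# Side Information Does Not Cascade in the Single-Message Shuffle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many anonymized releases, identifying a few users is enough to expose many others. We prove that such cascades are impossible in the single-message shuffle model. Let $n$ independent users have arbitrary message distributions, and let $\boldsymbol Z$ be the shuffled output. Suppose the adversary obtains $\delta n$ further nats of side information of any kind. Then the additional leakage about the input, message and position of an average user is at most $C(\log(1/\delta))^{-1/50}$. The constant is absolute, and no local privacy, common component or bound on the alphabet size is assumed. The same conclusion holds when the adversary adaptively corrupts $\delta n$ users. In particular, leakage varies continuously with the fraction of exposed users, uniformly over all populations, as long as a constant fraction stays unexposed.

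The restriction to one message is exact. With two messages per user, $O(\sqrt n)$ nats of side information can raise the total leakage by $\Omega(n)$.

## I. Introduction

In the shuffle model, users hand their messages to a shuffler, which publishes them in uniformly random order [2], [3]. Su, Cheng and Wang [1] studied the *single-message* model through mutual information. They considered an *uninformed* adversary, who knows only the users' distributions, and an *informed* adversary, who knows every input but one. They treated heterogeneous populations through a component common to the users, and asked for an analysis that does not need one.

A realistic adversary lies between these two extremes. It controls a few accounts, or holds a few leaked records or a second release. Such knowledge can have a disproportionate effect. Each identified message removes a candidate for the other users, which may identify further messages, and so on. This is how a few seeds de-anonymize a social network [5], [6]. If a shuffle could behave in the same way, a guarantee against the uninformed adversary might collapse once a vanishing fraction of users is exposed.

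We show that this never happens. Let $V_i$ denote the input of user $i$ together with the position of that user's message, let $\boldsymbol V=(V_1,\dots,V_n)$, and put
$$\omega(\delta)=\big(\log(1/\delta)\big)^{-1/50}.$$
For every population of independent users, every random variable $W$ and every $0<\delta\le 1/4$,
$$I(\boldsymbol V;W\mid \boldsymbol Z)\le\delta n\quad\Longrightarrow\quad\frac1n\sum_{i=1}^n I(V_i;W\mid \boldsymbol Z)\le C\,\omega(\delta).$$
Throughout, logarithms are natural and $C$ denotes an absolute constant. Table I lists the results.

**Table I. Summary of main results.**

| Messages per user | Additional knowledge | Average additional leakage |
|---|---|---|
| One | Records of $\delta n$ random users | $\le C\omega(\delta)$ (Theorem 1) |
| One | Any $\delta n$ nats | $\le C\omega(\delta)$ (Theorem 2) |
| One | Records of $\delta n$ adaptively chosen users | $\le C\omega(\delta)$ (Corollary 1) |
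| One | A further $\delta$-fraction of the unexposed users | $\le C\omega(\delta)$ (Corollary 2) |
| Two | $2\sqrt n+1$ nats | Can be $\Omega(1)$ (Theorem 3) |

The contributions are the following.

1. We prove that mutual-information guarantees for a single-message shuffle are stable under arbitrary small side information, for every independent population.
2. We show that this stability fails with two messages per user.
3. We give a method for heterogeneous populations that uses no decomposition. It follows the posterior covariance of a set of users whose messages have been withheld.

The function $\omega$ decays too slowly to serve as a numerical certificate, and we do not claim it is optimal. The content of the result is that one function tending to zero works for all populations.

Section II gives the background. Sections III and IV treat one and two messages. Section V discusses the method, and Section VI concludes. The algebraic facts used in Section III are proved in the Appendix.

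## II. Background

### A. The Shuffle Model

User $i\in[n]$ has an input $X_i$ and a message $Y_i\sim P_i$, both with values in finite sets. The pairs $(X_i,Y_i)$ are independent and otherwise arbitrary. This includes the shuffle-only setting $Y_i=X_i$ and the shuffle-DP setting $Y_i=\mathcal R(X_i)$ with independent inputs. The shuffler draws an independent uniform permutation $\sigma$ and publishes $Z_j=Y_{\sigma(j)}$.

**Definition 1 (Record).** The position of user $i$ is $K_i=\sigma^{-1}(i)$, and the *record* of user $i$ is $V_i=(X_i,K_i)$.

Given $\boldsymbol Z$, the record also determines $Y_i=Z_{K_i}$. If $U_i$ is any of $X_i$, $Y_i$ and $K_i$, the chain rule therefore gives
$$I(U_i;\boldsymbol Z,W)\le I(U_i;\boldsymbol Z)+I(V_i;W\mid\boldsymbol Z).$$
The first term is the leakage studied in [1]. We bound the second.

### B. Leakage under Side Information

Amplification bounds [3], [4], [9] and robust shuffle privacy [8] tolerate corrupted users because the honest users supply noise by design. The bounds of [1] and [7] for heterogeneous users likewise need a common component or bounded likelihood ratios. Shvets [10] finds the exact leading constant of the leakage for a fixed binary-input randomizer with full support. These results do not apply to a general population, whose common component may be empty.

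Han and Niles-Weed [11] and Liang and Han [12] compare a shuffled heterogeneous sample with an i.i.d. one. Their general bounds grow at least linearly with a $\chi^2$ measure of heterogeneity once it exceeds one. That measure has order $n$ when each message has only a few plausible senders, which is the regime where a cascade is most to be feared.

Recovering $\sigma$ is a planted matching problem. For particular models with independent edge weights, the recovery transition is continuous [13], [14], while the cavity method predicts a discontinuous transition on hypergraphs [15]. Fan, Wee and Yang [16] study local approximation of the posterior in a geometric model. We know of no earlier theorem that excludes a discontinuity for arbitrary $P_1,\dots,P_n$.

### C. An Example of a Cascade

Let $P_i$ be uniform on $\{i,i+1\}$ modulo $n$, and suppose every symbol appears exactly once in $\boldsymbol Z$. Either every user $i$ sent $i$, or every user $i$ sent $i+1$. One bit of side information then reveals a bit about each of the $n$ users.

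This output has probability only $2^{1-n}$, but it shows that no inequality valid for each fixed output can prove our theorem. The task is to show that no population produces comparable rigidity in its *typical* outputs.

## III. Analysis of the Single-Message Setting

We first weaken the adversary by withholding $N$ messages. We then tell it who sent them, and show that it gains little. The proof has four steps.

- We choose $N$ so that returning a withheld message has little effect (Lemma 2).
- We deduce that the posterior correlations among the withheld senders are weak (Lemma 3).
- We name all but a small fraction of these senders at little cost (Lemma 4).
- We handle the remaining fraction by the chain rule (Lemma 5).

### A. Posterior Distributions under a Partial View

For $s\ge0$ and $k\ge1$ with $s+k\le n$, define the *view*
$$F_{s,k}=\big(Z_1,\dots,Z_{n-s-k};\ \sigma(n-s-k+1),\dots,\sigma(n-k)\big).$$
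It has $n-s-k$ *open* positions, whose messages are seen, and $s$ *named* positions, whose senders are seen. The last $k$ positions are *hidden*. Put
$$h(s,k)=H\big(\sigma(n)\mid F_{s,k},Z_n\big).$$

The pairs $(\sigma(j),Z_j)$ are exchangeable, so only the number of positions of each kind matters. Given its sender, the message at a named position is independent of all other positions. Hence
$$h(s,k)\text{ is nonincreasing in }s\text{ and nondecreasing in }k.\tag{1}$$

If $A$ is a uniform $s$-subset of $[n]\setminus\{i\}$, then
$$\frac1n\sum_i\mathbb E_A\,I(V_i;V_A\mid\boldsymbol Z)=h(0,1)-h(s,1).\tag{2}$$
To see this, note three facts.

- Given $(\boldsymbol Z,\sigma)$, the inputs are independent and the law of $X_i$ depends only on $Z_{K_i}$. So $I(V_i;V_A\mid\boldsymbol Z)=I(K_i;K_A\mid\boldsymbol Z)$.
- Conditioning on $K_A$ leaves a shuffle of the users outside $A$.
- In any shuffle, $\sum_iH(K_i\mid\boldsymbol Z)=\sum_jH(\sigma(j)\mid\boldsymbol Z)$. Both sides sum $-p\log p$ over the posterior probabilities of the events $\sigma(j)=i$.

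Fix a view $F=F_{s,k}$, and let $T$ be the set of senders of the hidden positions. Define
$$\mu_i=\Pr[i\in T\mid F],\qquad D_{ij}=\mu_i\mu_j-\mathbf 1[i\ne j]\Pr[i,j\in T\mid F],\qquad\kappa_{ij}=\frac{D_{ij}}{\mu_i\mu_j}.$$
Users with $\mu_i=0$ are omitted from expressions involving $\kappa$.

**Lemma 1.** *For every view of positive probability:*

1. *$0\le\kappa_{ij}\le1$, $\kappa_{ii}=1$, and $\sum_jD_{ij}=\mu_i$. Equivalently, $\sum_j\mu_j\kappa_{ij}=1$.*
2. *If one hidden position is opened or named, the new matrix $D^+$ satisfies $0\preceq D^+\preceq D$.*
3. *For disjoint $A,B\subseteq[n]$, $\Pr[A\cup B\subseteq T\mid F]\le\Pr[A\subseteq T\mid F]\Pr[B\subseteq T\mid F]$.*

These are instances of known properties of stable polynomials [19]–[21]. The Appendix gives a proof.

The matrix $Q_{ij}=\sqrt{\mu_i\mu_j}\,\kappa_{ij}$ is positive semidefinite and similar to the stochastic matrix $(\kappa_{ij}\mu_j)$. Thus
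$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q=k.\tag{3}$$

Let $J$ and $Y$ be the sender and message of one hidden position. Given $F$, the hidden senders form a uniform ordering of $T$, so $\Pr[J=j\mid F]=\mu_j/k$. Write
$$\pi_j=\Pr[J=j\mid F,Y],\qquad t_i=\sum_j\pi_j\kappa_{ij}=\mathbb E[\kappa_{iJ}\mid F,Y].$$
Opening this position leaves the hidden set $T^+=T\setminus\{J\}$, with posterior marginals $\mu_i^+$. The definitions and Lemma 1 give
$$\Pr[i\in T^+\mid F,J,Y]=\mu_i(1-\kappa_{iJ}),\qquad\mu_i^+=\mu_i(1-t_i),\tag{4}$$
$$\mathbb E[t_i\mid F]=\frac1k,\qquad\sum_i\mu_it_i=1.\tag{5}$$

*Interpretation.* Learning the name $J$ lowers the probability that $i$ is hidden by the fraction $\kappa_{iJ}$. Learning only the message lowers it by the fraction $t_i$.

### B. The Effect of One Message

**Lemma 2.** *For $2\le k\le n$, compute $\mu$ and $t$ in the view $F_{0,k}$, and let*
$$\rho_k=\mathbb E\sum_i\sqrt{\mu_ik/n}\;t_i^2.$$
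*Then $\sum_{k=2}^n\rho_k/k\le13$.*

*Proof.* Let $\Psi_k=\mathbb E\sum_i\sqrt{\mu_i/(nk)}$, computed in $F_{0,k}$. By Cauchy–Schwarz, $0\le\Psi_k\le1$.

Opening a position multiplies $\mu_i/k$ by $u=(1-t_i)k/(k-1)$. This factor lies in $[0,2]$ and has conditional mean 1 by (5). Conditionally on $F_{0,k}$,
$$1-\mathbb E\sqrt u=\tfrac12\mathbb E(\sqrt u-1)^2\ge\frac{\operatorname{Var}u}{2(1+\sqrt2)^2}\ge\frac{\mathbb E t_i^2-k^{-2}}{12}.$$
Therefore $12(\Psi_k-\Psi_{k-1})\ge\rho_k/k-k^{-2}$. Sum over $k$. ∎

### C. From Messages to Names

A name is more informative than a message. The next lemma is a partial converse. Its proof uses the randomness of the output, as Section II-C shows it must.

**Lemma 3.** *Consider the view $F_{0,k}$ with $k\ge2$. For $\tau>0$, let*
$$B=\{i:\mu_i\le\tau\},\qquad\beta=\mathbb E\sum_i\min(\mu_i,\tau)\,t_i^2.$$
*Then*
$$\mathbb E\sum_{i,j\in B}D_{ij}^2\le k\tau^2\big(\tau+8\sqrt\beta\big).$$

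*Proof.* Open position $n-k+1$, with sender $J$ and message $Y$, and call the new view $F^+$. Define
$$\varphi_{ij}=\tau^{-2}D_{ij}^+\,\mathbf 1[i\ne j,\ \mu_i^+\le\tau,\ \mu_j^+\le\tau]\in[0,1].$$

*An exchangeability inequality.* Both $\varphi_{ij}$ and $\mu_i^+$ are symmetric functions of the $n-k+1$ open messages. Averaging over which open position is regarded as the new one gives
$$\begin{aligned}\mathbb E\big[\varphi_{ij}\mathbf 1[J=j]\,(\mathbf 1[i\in T^+]-\mu_i^+)\big]&=\frac{\mathbb E\big[\varphi_{ij}\mathbf 1[j\notin T^+]\,(\mathbf 1[i\in T^+]-\mu_i^+)\big]}{n-k+1}\\&=\frac{\mathbb E[\varphi_{ij}D_{ij}^+]}{n-k+1}\ \ge\ 0.\end{aligned}$$
Summing over $i,j$ and using (4), we obtain
$$\mathbb E\sum_i\mu_i(\kappa_{iJ}-t_i)\varphi_{iJ}\le0.$$
When $t_i\ge1/2$, we use $t_i-\kappa_{iJ}\le1-\kappa_{iJ}$. This yields
$$\mathbb E\!\sum_{i:\,t_i<1/2}\!\mu_i\kappa_{iJ}\varphi_{iJ}\ \le\ \mathbb E\!\sum_{i:\,t_i<1/2}\!\mu_it_i\varphi_{iJ}+\mathbb E\!\sum_{i:\,t_i\ge1/2}\!\mu_i(1-\kappa_{iJ})\varphi_{iJ}.\tag{6}$$

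*The first term on the right.* If $t_i<1/2$ and $\varphi_{iJ}>0$, then $\mu_i\le2\tau$. Also $\sum_i\varphi_{iJ}\le1/\tau$, because $\sum_iD_{iJ}^+=\mu_J^+$. Over these indices we thus have $\sum\mu_i\varphi_{iJ}^2\le2$ and $\mu_i\le2\min(\mu_i,\tau)$. By Cauchy–Schwarz, the term is at most $2\sqrt\beta$.

*The second term on the right.* Bound $\varphi_{iJ}$ by $\mathbf 1[\mu_i^+\le\tau]$ and average over $J$ given $(F,Y)$. The term is at most
$$\mathbb E\sum_i\mu_i^+\,\mathbf 1[\mu_i^+\le\tau,\ t_i\ge1/2]\le4\beta.$$

*The left side.* The matrix $D-D^+$ is positive semidefinite. Its $i$th diagonal entry is $\mu_i^2(1-(1-t_i)^2)\le\mu_i^2\min(1,2t_i)$. Hence $|D_{ij}-D_{ij}^+|\le\mu_i\mu_j\sqrt{2t_i}$. For distinct $i,J\in B$, it follows that
$$\varphi_{iJ}\ge\tau^{-2}D_{iJ}-\sqrt{2t_i}.$$
This lower bound is nonpositive when $t_i\ge1/2$, so those indices may be included. The left side of (6) is therefore at least
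$$\frac1{k\tau^2}\,\mathbb E\sum_{\substack{i,j\in B\\ i\ne j}}D_{ij}^2-\sqrt2\,\mathbb E\sum_{i\in B}\mu_i\kappa_{iJ}\sqrt{t_i}.$$
Since $\sum_i\mu_i\kappa_{iJ}=1$, Cauchy–Schwarz bounds the last expectation by
$$\Big(\mathbb E\sum_{i\in B}\mu_i\kappa_{iJ}t_i\Big)^{1/2}=\Big(\mathbb E\sum_{i\in B}\mu_it_i^2\Big)^{1/2}\le\sqrt\beta.$$

*Conclusion.* The diagonal contributes $\sum_{i\in B}\mu_i^4\le k\tau^3$. By (5), $\beta\le1$, so $(2+\sqrt2)\sqrt\beta+4\beta\le8\sqrt\beta$. ∎

### D. Naming the Hidden Senders

**Lemma 4.** *Let $M\ge2$, $N\le n/2$ and $\tau=M^4N/n$. Let $\mu^0$ and $D^0$ refer to the view $F_{0,N}$, and put*
$$B=\{i:\mu_i^0\le\tau\},\qquad G=\frac1{N\tau^2}\,\mathbb E\sum_{i,j\in B}(D_{ij}^0)^2.$$
*For every integer $k\ge2$ with $N/M\le k\le N$,*
$$h(N-k,k)-h(N-k+1,k-1)\le\frac4{k-1}\Big(\frac6{M^2}+M^{15/2}\sqrt G\Big)^{1/2}.$$

*Proof.* Work in the view $F=F_{N-k,k}$, which arises from $F_{0,N}$ by naming positions. Take $J=\sigma(n)$, $Y=Z_n$ and $J'=\sigma(n-k+1)$. The left side is $I(J;J'\mid F,Y)$.

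*Reduction to a variance.* We have
$$\Pr[J=a,J'=j\mid F,Y]=\frac{\pi_a\mu_j(1-\kappa_{aj})}{k-1},$$
and therefore
$$I(J;J'\mid F,Y)=\frac1{k-1}\,\mathbb E\sum_j\mu_je_j,\qquad e_j=\sum_a\pi_a(1-\kappa_{aj})\log\frac{1-\kappa_{aj}}{1-t_j}.$$
Let $v_j=\operatorname{Var}_{a\sim\pi}(\kappa_{aj})$ and $\Gamma=\sum_j\mu_jv_j$. If $t_j=1$, then $e_j=0$. Otherwise Jensen's inequality and $\log(1+u^2)\le\min(u^2,u)$ for $u\ge 0$ give
$$e_j\le(1-t_j)\log\Big(1+\frac{v_j}{(1-t_j)^2}\Big)\le\min\Big(\frac{v_j}{1-t_j},\sqrt{v_j}\Big).$$
By (5), the indices with $t_j>1/2$ have total $\mu$-mass at most 2. Also $v_j\le t_j$, so $\Gamma\le1$. Hence $\sum_j\mu_je_j\le2\Gamma+\sqrt{2\Gamma}\le4\sqrt\Gamma$. It suffices to prove
$$\mathbb E\Gamma\le6M^{-2}+M^{15/2}\sqrt G.\tag{7}$$

*Two bounds on the variance.* Write
$$\Gamma=\frac12\sum_{a,b}\pi_a\pi_bd_{ab},\qquad d_{ab}=\sum_j\mu_j(\kappa_{aj}-\kappa_{bj})^2,\qquad r_a=\sum_j\mu_j\kappa_{aj}^2\le1.$$
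Since $\kappa$ has nonnegative entries, $d_{ab}\le r_a+r_b$. By (3), $Q^2\preceq Q$, which means $\kappa\operatorname{diag}(\mu)\kappa\preceq\kappa$. This gives $d_{ab}\le2(1-\kappa_{ab})$.

Call $a$ *heavy* if $\mu_a>M^2k/n$, and *light* otherwise. Use the first bound for pairs of light users and the second for all other pairs. Then
$$\mathbb E\Gamma\le2\,\mathbb E\big[(1-t_J)\mathbf 1[J\text{ heavy}]\big]+\frac1k\,\mathbb E\sum_{a\text{ light}}\mu_ar_a.\tag{8}$$

*Heavy users.* After position $n$ is opened, it is one of $n-N+1$ exchangeable open positions. Their senders are distinct, and $\sum_i\mu_i^+=k-1$. Thus
$$\mathbb E[\mu_J(1-t_J)]=\mathbb E\mu_J^+\le\frac{k-1}{n-N+1}\le\frac{2k}n.$$
The first term of (8) is therefore at most $4/M^2$.

*Light users.* The users with $\mu_a<k/(M^2n)$ contribute at most $1/M^2$ to the second term of (8). At most $N/\tau=n/M^4$ users lie outside $B$, so the light ones among them also contribute at most $1/M^2$.

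Let $E\subseteq B$ be the set of remaining light users, and let $\Pi$ be the coordinate projection onto $E$. Write $\|\cdot\|$ for the Frobenius norm. By (3),
$$\sum_{a\in E}\mu_ar_a=\operatorname{tr}\big(Q^{1/2}\Pi Q^{1/2}Q\big)\le\|Q_{EE}\|\,\|Q\|\le\sqrt k\,\frac{M^2n}k\,\|D_{BB}\|.$$
Lemma 1 gives $0\preceq D\preceq D^0$, so $\mathbb E\|D_{BB}\|\le\mathbb E\|D^0_{BB}\|\le\tau\sqrt{NG}$. These users contribute at most
$$M^6(N/k)^{3/2}\sqrt G\le M^{15/2}\sqrt G.$$
This proves (7). ∎

Lemma 4 says nothing about the last few hidden senders. For them we use an area argument of the kind familiar in coding theory [22].

**Lemma 5.** *For $1\le b<N\le n$,*
$$h(N-b-1,b+1)-h(b,1)\le\frac1{N-b}\log\binom Nb.$$

*Proof.* Let $F=F_{0,N}$ and $a=N-b$. Split the hidden positions into fixed blocks $A$ and $B$ of sizes $a$ and $b$. The chain rule and (1) give
$$\begin{aligned}I(\sigma_A;\sigma_B\mid F,Z_A)&=\sum_{r=0}^{a-1}\big[h(r,b+1)-h(r+b,1)\big]\\&\ge a\big[h(a-1,b+1)-h(b,1)\big].\end{aligned}$$
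Given $(F,\sigma_A)$, the messages $Z_A$ are independent of $\sigma_B$. So the left side is at most $I(\sigma_A;\sigma_B\mid F)$.

Let $f(U)=\Pr[U\subseteq T\mid F]$. Fix values of $\sigma_A$ and $\sigma_B$ with disjoint underlying sets $U$ and $U'$. Given $F$, their probabilities are $f(U)\,b!/N!$ and $f(U')\,a!/N!$, and their joint probability is $f(U\cup U')/N!$. By part 3 of Lemma 1, the joint probability is at most $\binom Nb$ times the product. Hence $I(\sigma_A;\sigma_B\mid F)\le\log\binom Nb$. ∎

### E. Randomly Exposed Users

**Theorem 1.** *For every independent population and every $1\le s\le n/2$,*
$$h(0,s+1)-h(s,1)\le C\,\omega(s/n).$$
*In particular, if $A$ is a uniform $s$-subset of $[n]\setminus\{i\}$, then*
$$\frac1n\sum_i\mathbb E_A\,I(V_i;V_A\mid\boldsymbol Z)\le C\,\omega(s/n).$$

The first inequality says that an adversary who never receives $s$ of the messages does almost as well as one who is told who sent them.

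*Proof.* The second statement follows from the first by (1) and (2). Put $\delta=s/n$ and $L=\log(1/\delta)$. Assume first that $L\ge L_0$ for a sufficiently large absolute constant $L_0$, and let $M=\lfloor L^{1/40}\rfloor\ge2$.

*Choice of scale.* The sum of $1/k$ over the integers $Ms\le k\le\sqrt\delta\,n$ is at least $L/2-\log M\ge L/4$. By Lemma 2, some $N$ in this range satisfies
$$\rho_N\le52/L\le52M^{-40}.$$

Apply Lemma 3 in the view $F_{0,N}$ with $\tau=M^4N/n$. Since $\min(\mu_i,\tau)\le\sqrt{\mu_i\tau}$, we have $\beta\le M^2\rho_N\le52M^{-38}$. Also $\tau\le M^4e^{-L/2}\le M^{-19}$. The quantity $G$ of Lemma 4 thus satisfies
$$G\le\tau+8\sqrt\beta\le64M^{-19}.$$

*Naming the senders.* Let $b=\lfloor N/M\rfloor$, so that $b\ge s$. Summing Lemma 4 over $k=b+2,\dots,N$ gives
$$h(0,N)-h(N-b-1,b+1)\le\frac{4\sqrt{14}}M\log\frac Nb\le\frac{15\log(2M)}M.$$
We have $\log\binom Nb\le(N/M)\log(eM)$ and $N-b\ge N/2$. So Lemma 5 gives
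$$h(N-b-1,b+1)-h(b,1)\le\frac{2\log(eM)}M.$$
Since $s+1\le N$ and $s\le b$, (1) yields
$$h(0,s+1)-h(s,1)\le h(0,N)-h(b,1)\le\frac{17\log(eM)}M\le CL^{-1/50}.$$

*The case $L<L_0$.* Here it suffices to bound the difference by a constant. We have
$$h(0,n)-h(n-s-1,s+1)\le I\big(\sigma(n);\sigma(1),\dots,\sigma(n-s-1)\big)=\log\frac n{s+1}\le L_0.$$
Lemma 5 with $N=n$ and $b=s$ gives $h(n-s-1,s+1)-h(s,1)\le2\log2$. Add these and use (1). ∎

### F. Arbitrary Side Information

**Theorem 2.** *Consider any independent population and any $0<\delta\le1/4$. If $I(\boldsymbol V;W\mid\boldsymbol Z)\le\delta n$, then*
$$\frac1n\sum_{i=1}^nI(V_i;W\mid\boldsymbol Z)\le C\,\omega(\delta).$$

The hypothesis holds whenever $H(W)\le\delta n$. The variable $W$ may depend in any way on the inputs, the messages and the permutation.

*Proof.* Let $s=\lceil\sqrt\delta\,n\rceil$. For an ordering $i_1,\dots,i_n$ of the users, put $A_r=\{i_1,\dots,i_r\}$. Then
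$$I(V_{i_{r+1}};W\mid\boldsymbol Z)\le I(V_{i_{r+1}};V_{A_r}\mid\boldsymbol Z)+I(V_{i_{r+1}};W\mid\boldsymbol Z,V_{A_r}).$$
Average over $0\le r<s$ and over all orderings. The left side becomes the quantity to be bounded.

Since $r\le\sqrt\delta\,n\le n/2$, Theorem 1 bounds the average of the first term on the right by $C\omega(\sqrt\delta)$. By the chain rule, the second terms sum over $r$ to at most $\delta n$, so their average is at most $\sqrt\delta$. Both bounds are $O(\omega(\delta))$. ∎

The records of $\delta n$ users can carry about $\delta n\log n$ nats, so adaptive corruption needs a further observation.

**Corollary 1 (Adaptive corruption).** *Let $0<\delta\le1/200$ with $\delta n$ an integer. After seeing $\boldsymbol Z$, an adversary obtains the records of $\delta n$ users, choosing each user from what it has learned so far. Let $A$ be the chosen set and $W$ the transcript. Then*
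$$\frac1n\,\mathbb E\sum_{i\notin A}D_{\mathrm{KL}}\big(\mathsf{Law}(V_i\mid\boldsymbol Z,W)\,\Vert\,\mathsf{Law}(V_i\mid\boldsymbol Z)\big)\le C\,\omega(\delta).$$

*Proof.* Let $W'$ consist of the set $A$ and the unordered set $\{K_i:i\in A\}$. Then
$$H(W')\le2\log\binom n{\delta n}\le2\delta n\log(e/\delta)\le\sqrt\delta\,n.$$
Given $\boldsymbol Z$, the probability of a transcript depends only on the records it contains. So the posterior of the other records given $(\boldsymbol Z,W)$ is that of a shuffle of $[n]\setminus A$, conditioned on the messages at the remaining positions. This law depends only on $(\boldsymbol Z,W')$.

We may therefore replace $W$ by $W'$ in the sum. Add the nonnegative terms for $i\in A$ and apply Theorem 2 to $W'$. ∎

Finally, we connect the two adversaries of [1]. For a uniform $s$-subset $A$ of $[n]\setminus\{i\}$, let
$$\ell(s)=\frac1n\sum_i\mathbb E_A\,I(X_i;\boldsymbol Z\mid Y_A).$$
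In the shuffle-only setting, $\ell(0)$ and $\ell(n-1)$ are the average leakages to the uninformed and the informed adversary.

**Corollary 2 (No jump in leakage).** *For $s\ge0$ and $1\le r\le(n-s)/2$,*
$$0\le\ell(s+r)-\ell(s)\le C\,\omega\Big(\frac r{n-s}\Big).$$

*Proof.* By independence, enlarging $A$ by a set $A'$ increases the leakage by $I(X_i;Y_{A'}\mid\boldsymbol Z,Y_A)$. Removing the known messages $Y_A$ from the output leaves a shuffle of the other $n-s$ users. Apply Theorem 1 to that population. ∎

**Remark 1.** In the shuffle-DP setting, the messages are independent given $\boldsymbol X=(X_1,\dots,X_n)$, even if the inputs are dependent. Theorem 1 applies for each value of $\boldsymbol X$. It therefore also controls the effect of exposed users on the position leakage $I(K_i;\boldsymbol Z\mid\boldsymbol X)$ of [1], averaged over $i$, for every randomizer.

## IV. Analysis of the Two-Message Setting

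Now each user submits two messages, and all $2n$ messages are shuffled together.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$ divisible by 20, there is a two-message population with independent inputs $X_i\in\{0,1\}$ such that*
$$H(\boldsymbol X\mid\boldsymbol Z)\le2\sqrt n+1\qquad\text{and}\qquad\frac1n\sum_iH(X_i\mid\boldsymbol Z)\ge c.$$
*Thus $W=\boldsymbol X$ carries at most $2\sqrt n+1$ nats given $\boldsymbol Z$, and raises the average leakage by at least $c$. Exposing the inputs of $\lceil n^{2/3}\rceil$ random users raises it by at least $c-o(1)$.*

*Proof.* Let $m=n/20$. Give user $i$ four symbols $a_i^1,\dots,a_i^4\in[m]$. The user sends $a_i^1,a_i^2$ on input 0 and $a_i^3,a_i^4$ on input 1.

*Distinct explanations are far apart.* We use the expansion argument of [23]. Put $\gamma=10^{-5}$, and choose all the symbols independently and uniformly. The probability that some set of $u\le\gamma n$ users has at most $2u$ distinct symbols is at most
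$$\sum_{1\le u\le\gamma n}\binom nu\binom m{2u}\Big(\frac{2u}m\Big)^{4u}\le\sum_{1\le u\le\gamma n}\Big(\frac{1600e^3u}n\Big)^u\le\sum_{u\ge1}3^{-u}<1.$$
Fix a choice with no such set. Among the $4u$ symbols of any $1\le u\le\gamma n$ users, some symbol then occurs exactly once. Flipping these users' inputs changes its count. So distinct input vectors with the same histogram differ in more than $\gamma n$ coordinates.

*Choice of the population.* Let the first $r$ inputs be uniform and the others be zero. Let $\nu$ be the number of such input vectors consistent with $\boldsymbol Z$. The posterior is uniform on them, so
$$\phi(r):=H(\boldsymbol X\mid\boldsymbol Z)=\mathbb E\log\nu.$$
We have $\phi(0)=0$ and $\phi(r)-\phi(r-1)=H(X_r\mid\boldsymbol Z)\in[0,\log2]$. Counting histograms gives
$$\phi(n)\ge n\log2-\log\binom{2n+m}m\ge n\log2-m\log(41e)\ge0.4n.$$
We can therefore fix $r$ with $2\sqrt n\le\phi(r)\le2\sqrt n+1$.

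*Individual inputs remain uncertain.* For $i\le r$, let $\nu_i$ count the consistent vectors whose $i$th bit equals $X_i$. This number is a function of the other inputs, and $\nu_i/\nu$ is the posterior probability of the true bit. The Efron–Stein inequality gives
$$\operatorname{Var}(\log\nu)\le\sum_{i\le r}\mathbb E\log^2(\nu/\nu_i)\le2n\max_{0<p\le1}p\log^2p=\frac{8n}{e^2}.$$
By Chebyshev's inequality, $\Pr[\nu=1]\le2/e^2<1/3$.

Let $\boldsymbol X'$ be a second, conditionally independent sample from the posterior. Then $\Pr[\boldsymbol X'\ne\boldsymbol X]\ge1/3$. The entropy of a bit with bias $p$ is at least $2p(1-p)$, so
$$\sum_iH(X_i\mid\boldsymbol Z)\ge\sum_i\Pr[X_i'\ne X_i]\ge\gamma n/3.$$
Take $c=\gamma/3$.

*Random exposure.* Expand $H(\boldsymbol X\mid\boldsymbol Z)$ by the chain rule in a uniform random order. The expected terms are nonincreasing. After $s$ exposures, the average entropy of a remaining input is thus at most $(2\sqrt n+1)/(s+1)$. This tends to zero for $s=\lceil n^{2/3}\rceil$. ∎

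## V. Discussion

A standard tool for weakening posterior correlations is *pinning* [17], [18]. After a random number of random coordinates is revealed, the remaining ones are nearly pairwise independent. This holds for every joint law on a bounded alphabet, including the one in Theorem 3, so it cannot control what the pinning itself gives away. Theorem 1 bounds exactly this cost. The passage from Theorem 1 to Theorem 2 is then the usual pinning argument.

Our proof was guided by an analogy with percolation, where the number of clusters per vertex is continuously differentiable in the edge density [24]. Withheld messages play the role of a ghost field. Lemma 3 corresponds to the Aizenman–Barsky inequality [25], which compares the effects of changing the edges and changing the field. No result from percolation is used in the proofs.

The single-message assumption enters through Lemma 1. Seeing a message applies one directional derivative to the generating polynomial of the hidden set, and this preserves stability.

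Independence across users cannot be dropped either. Suppose half of the users send a common uniform bit and the other half send its complement. The output is then independent of the bit, and that one bit determines every message.

## VI. Conclusion

For every independent population, a single-message shuffle does not turn $o(n)$ nats of side information into $\Omega(n)$ nats of total individual leakage. A two-message shuffle can. Two questions remain open.

- **The optimal rate.** For identical users, the left side of (2) equals $\log(n/(n-s))$. The best possible bound is therefore at least of order $\delta$, and we have shown that it is at most of order $(\log(1/\delta))^{-1/50}$. We expect that a power of $\delta$ suffices, but have not proved it.
- **Multi-message protocols.** The population in Theorem 3 is designed to be fragile. It would be useful to know which conditions on a multi-message randomizer exclude cascades.

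## Appendix: Proof of Lemma 1

Let $g(z)=\mathbb E\big[\prod_{i\in T}z_i\mid F\big]$, and write $\partial_p=\sum_ip_i\,\partial/\partial z_i$. The posterior probability of $T$ is proportional to the total likelihood of all assignments of the other users to the open and named positions. Hence
$$g\propto\partial_{p^{(1)}}\cdots\partial_{p^{(n-k)}}(z_1\cdots z_n).$$
Here $p^{(r)}=(P_i(Z_r))_i$ if position $r$ is open, and $p^{(r)}$ is the unit vector at $\sigma(r)$ if it is named. The polynomial $g$ is multi-affine and homogeneous of degree $k$. It satisfies $g(\mathbf 1)=1$ and $D=-\nabla^2\log g(\mathbf 1)$.

*Stability.* Let $\mathbb H$ be the open upper half-plane. Suppose $g$ has no zero in $\mathbb H^n$, and let $p\ge0$ satisfy $\partial_pg\not\equiv0$. For $z\in\mathbb H^n$, the zeros of $u\mapsto g(z+up)$ lie in the open lower half-plane. Taking the logarithmic derivative at $u=0$ gives
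$$\operatorname{Im}\frac{\partial_pg(z)}{g(z)}\le0\qquad(z\in\mathbb H^n).\tag{9}$$
The ratio is homogeneous of degree $-1$, and so is nonconstant. By the open mapping theorem, the inequality is strict. Thus $\partial_pg$ has no zero in $\mathbb H^n$. By induction from $z_1\cdots z_n$, the polynomial of every view has no zero there.

*Part 1.* The facts $\kappa_{ij}\le1$ and $\kappa_{ii}=1$ follow from the definition. Since $|T|=k$, we have $\sum_jD_{ij}=k\mu_i-(k-1)\mu_i=\mu_i$.

By continuity, (9) also holds at the point obtained from $\mathbf 1$ by adding a small positive imaginary number to coordinate $j$. Taking $\partial_p=\partial_i$ gives $\partial_j(\partial_ig/g)(\mathbf 1)\le0$. This says $D_{ij}\ge0$.

*Part 2.* The new polynomial is $g^+\propto\partial_pg$ for some $p\ge0$. Fix $v\in\mathbb R^n$. The real monic polynomials $q(u)=g(u\mathbf 1+v)$ and $q^+(u)=g^+(u\mathbf 1+v)$ have no zeros in $\mathbb H$. They therefore factor over the reals:
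$$q(u)=\prod_{r=1}^k(u+\lambda_r),\qquad q^+(u)=\prod_{r=1}^{k-1}(u+\lambda_r^+).$$
By homogeneity, $g(\mathbf 1+wv)=\prod_r(1+w\lambda_r)$. Differentiating its logarithm twice gives $v^\top Dv=\sum_r\lambda_r^2$. Likewise $v^\top D^+v=\sum_r(\lambda_r^+)^2\ge0$.

By (9), the real rational function $q^+/q$ has negative imaginary part on $\mathbb H$. Its poles are therefore simple, with positive residues. It is asymptotic to $1/u$ at infinity, so
$$\frac{q^+(u)}{q(u)}=\sum_{r=1}^k\frac{c_r}{u+\lambda_r},\qquad c_r\ge0,\quad\sum_rc_r=1.$$
By Cramer's rule, the $\lambda_r^+$ are the eigenvalues of the compression of $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ to the orthogonal complement of $(\sqrt{c_r})_r$. Compression does not increase the Frobenius norm. Hence $v^\top D^+v\le v^\top Dv$.

*Part 3.* We may assume $\Pr[A\cup B\subseteq T\mid F]>0$. Conditioned on $U\subseteq T$, the set $T\setminus U$ has the hidden-set law of a view in which the users in $U$ have been named. By part 1, naming a user does not increase any marginal. So for $U\subseteq B$ and $j\in B\setminus U$,
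$$\Pr[j\in T\mid F,\ A\cup U\subseteq T]\le\Pr[j\in T\mid F,\ U\subseteq T].$$
Multiplying these inequalities along an ordering of $B$ proves the claim. ∎
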